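# Minimax Regret of Cooperative Bandits with Constrained Feedback for Every System of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $M$ cooperating agents that play one $K$-armed bandit at different rates. An agent may pull any arm, but sees the reward only on its local subset of arms. We determine the minimax regret up to universal constants, for every choice of local subsets and rates, once the horizon $T$ exceeds a fixed polynomial in the size of the system. The answer is $\Theta\cdot\sqrt{\Gamma T}$, where $\Theta$ is the total action rate and $\Gamma$ is an explicit multiscale functional that we call the halving time. The same functional governs best-arm identification and, under random activations, adversarial rewards. It has unexpected values: agents arranged in a binary hierarchy have regret of order $\sqrt{KN\log\log K}$ after $N$ pulls. The upper bound is attained by `PRICE-FTRL`, which puts a price on each agent's feedback and assigns exploration according to effective resistances.

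## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and sees only that arm's reward. A basic result of the theory is that the optimal worst-case regret after $N$ pulls has order exactly $\sqrt{KN}$ [2].

In cooperative bandits, several agents face the same arms and share what they see. The agents may be asynchronous [5, 7], and they may be confined to different subsets of arms, each competing with its own best local arm [15, 18].

We study the *Feedback-constrained Cooperative Multi-agent MAB* (`FC-CMA2B`) of Yang et al. [17]. Here every agent may pull every arm and competes with the globally best one, but only local pulls produce observations. Yang et al. proposed the algorithm `AAE-LCB`, stated a gap-dependent regret bound carrying an extra factor of $K$, and left the optimal regret open. We resolve this question in the minimax sense. To our knowledge, no minimax rate was previously known for the model.

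The difficulty is that observation capacity cannot be moved freely. While many arms are plausible, all agents are useful. As the candidates thin out, some agents have nothing left to test while others remain congested. The value of an agent therefore depends on how its set overlaps the others at every level of sparsity. An optimal algorithm must use all these levels without knowing which one matters and without paying for each separately.

The closest sharp results concern feedback graphs [1]. Chen, He and Zhang [6] find the minimax regret up to constants for disjoint cliques. Esposito et al. [8] treat graphs with independently realized edges, up to logarithmic factors. In `FC-CMA2B`, by contrast, the observable sets overlap arbitrarily and are known before each pull, so the learner must schedule its observations.

**Contributions.** Our results are as follows.

*Matching regret bounds for every system.* We define the halving time $\Gamma$ and show that the minimax regret has order $\Theta\sqrt{\Gamma T}$. The minimax simple regret has order $\sqrt{\Gamma/T}$. Appendix B extends the regret characterization to adversarial rewards.

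*Algorithm design using prices and resistances.* We construct a regularizer over arm weights and agent prices whose curvature dominates an electrical network. The main step shows that the resistances of this network satisfy Hall's condition, so the agents can always supply the observations that the regularizer needs.

*The cost of constrained feedback.* We evaluate $\Gamma$ for several families. For example, in regular systems with equally large local sets, sets of size of order $\log K$ are necessary and sufficient for the classical rate $\sqrt{KN}$.

## 2 Problem Setup

**The `FC-CMA2B` model.** Let $\mathcal A$ be a set of $M$ agents and $\mathcal K$ a set of $K\ge2$ arms. Each pull of arm $i$ yields an independent Bernoulli reward with unknown mean $\mu(i)$. Agent $j$ pulls one arm in each round $t\le T$ that is a multiple of the integer $\omega_j$. Its action rate is $\theta_j=1/\omega_j$. It observes the reward only if the arm lies in its local set $\mathcal K_j$, which has size $K_j\ge 0$.

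Observations can be shared at the end of each round. Every arm is local to some agent. The sets, rates and horizon are known.

Let $\Delta_i=\max_k\mu(k)-\mu(i)$. The expected regret $R_T$ is the expected sum of the gaps of all pulled arms, and $R_T^*=\inf_{\text{algorithms}}\sup_\mu R_T$. If the agents finally recommend an arm $I$, their *simple regret* is $\mathbb E\Delta_I$.

**Additional notations and terminologies.** Let $\mathcal A_i=\{j:i\in\mathcal K_j\}$ and
$$\Theta=\sum_j\theta_j,\qquad \Theta(S)=\sum_{j:\mathcal K_j\cap S\ne\emptyset}\theta_j,\qquad \Theta_i=\Theta(\{i\}),\qquad \omega=\max_j\omega_j,\qquad Z=KM\omega .$$
We write $z(S)=\sum_{i\in S}z_i$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

An *allocation* gives each agent $j$ a nonnegative vector $p_j$ supported on $\mathcal K_j$ with sum at most one. By the max-flow min-cut theorem, demands $d_i\ge0$ equal $\sum_j\theta_jp_j(i)$ for some allocation if and only if $d(S)\le\Theta(S)$ for all $S$. We call this Hall's condition.

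**The halving time.** A *plan* $p$ is an allocation together with a nonnegative vector $p_0$ on $\mathcal K$ with sum at most one. Define
$$v_i(n)=\sum_j\theta_j\min\{1,2^np_j(i)\},\qquad \tau_i(p)=\sum_{n\ge0:\;2^np_0(i)\le1}\frac1{v_i(n)},\qquad \Gamma=\inf_p\max_i\tau_i(p). \tag{1}$$

To interpret (1), imagine discarding half of the candidates in each phase, as in [9, 10]. After $n$ phases, a survivor's share of each agent can be $2^n$ times its initial share, up to that agent's full attention. It is then observed at speed $v_i(n)$. It finishes when its share of the final recommendation, initially $p_0(i)$, reaches one. The form of (1) resembles Talagrand's majorizing-measure functional [16].

Let $H=\max_{S\neq\emptyset}|S|/\Theta(S)$. Then
$$H\le\Gamma\le H(1+\log_2K),\qquad \Gamma\le2K\omega. \tag{2}$$
For the first bound, sum $1/\tau_i\le v_i(0)$ over $S$. For the second, take $p_0$ uniform and meet the demands $1/H$. For the third, use the plan whose permitted entries all equal $1/K$.

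Finally, put $\beta_j=\Gamma\theta_j$, $\beta(S)=\Gamma\Theta(S)$ and $\beta=\Gamma\Theta$. By (2),
$$|S|\le\beta(S),\qquad K\le\beta\le2Z,\qquad \beta_j\ge1/Z. \tag{3}$$

## 3 Algorithm Design

`PRICE-FTRL` runs in epochs of $\omega$ rounds, each prepared in two stages. The first chooses a distribution over arms by follow-the-regularized-leader (FTRL). The second decides who observes what. All agents perform the same computation on the shared data.

### 3.1 Stage 1: Selecting arm weights and agent prices

For a distribution $x$ on $\mathcal K$, define the masses $z_i=x_i+1/K$, so that $z(\mathcal K)=2$. Every agent with a nonempty local set has a price $\lambda_j\in[0,6]$. The supply available to arm $i$ at price level $u>0$ is
$$\rho_i(u)=1+\sum_{j\in\mathcal A_i}\pi_j(u),\qquad \pi_j(u)=\beta_j(1-\lambda_j/u)_+ .$$
Set $W_i(u)=z_i\min\{1,u/z_i\}^{1/5}$ and $V_i(u)=z_i\min\{z_i/u,u/z_i\}^{1/5}$. Define
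$$\Phi_i=\int_0^6\left(\frac{W_i(u)}{\rho_i(u)}+\frac{V_i(u)}{\sqrt{\rho_i(u)}}\right)\frac{du}{u},\qquad G(z,\lambda)=\sum_i\Phi_i-\sum_j\beta_j\lambda_j,$$
$$F(x,\lambda)=G(z,\lambda)+\frac2{\sqrt K}\sum_i\sqrt{x_i}.$$
The $W_i$ term is a continuous counterpart of $\tau_i$. The $V_i$ term adds curvature at bounded cost. The last term of $F$ is the Tsallis regularizer [2, 19], which controls the cost of exploring.

Given scaled cumulative loss estimates $y$, Stage 1 maximizes $F(x,\lambda)-\langle x,y\rangle$ jointly over $(x,\lambda)$. We denote the maximum by $\Psi(y)$.

### 3.2 Stage 2: Selecting the local arms to observe

Define
$$k_i(u)=\frac{W_i(u)}{\rho_i(u)^2}+\frac{V_i(u)}{2\rho_i(u)^{3/2}},\qquad g_i(a)=\int_a^6k_i(u)\frac{du}{u^2}.$$
Form an electrical network (see [14]) whose nodes are the arms, the priced agents, and a ground node $0$ with $\lambda_0=6$. Its conductances are
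$$c_{ij}=\beta_j\lambda_jg_i(\lambda_j)\quad(j\in\mathcal A_i),\qquad c_{i0}=z_i/\rho_i(6),$$
and zero otherwise. Sums of conductances over $j$ include the ground unless stated otherwise. For node potentials $\phi$ with $\phi_0=0$, the energy and the effective resistance of arm $k$ are
$$\mathcal E(\phi)=\sum_{i,j}c_{ij}(\phi_i-\phi_j)^2,\qquad \mathcal R_k=\max\{\phi_k^2:\mathcal E(\phi)\le1\}.$$
Stage 2 chooses an allocation $w$ by solving the convex program
$$\text{minimize }\sum_i\frac{z_i^2\mathcal R_i}{r_i}\quad\text{subject to }r_i:=\sum_j\beta_jw_j(i)\ge\frac12\ \text{ for all }i. \tag{4}$$
The idea of choosing exploration to minimize a variance term follows [3, 13], and that of pricing shared capacity follows [11].

---

**Algorithm 1** `PRICE-FTRL`

1. **Initialization:** $y=0$, $\eta=\omega/\sqrt{\Gamma T}$, $n_j=\lfloor\omega\theta_j\rfloor$.
2. **For** each complete epoch:
   - Compute $(x,\lambda)$ by Stage 1 and $w$ by Stage 2.
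   - Put $\bar o_i=\sum_jn_jw_j(i)$ and $o_i=\min\{\bar o_i,\omega\Theta x_i\}$.
   - On each of its first $n_j$ pulls, agent $j$ independently *explores* local arm $i$ with probability $w_j(i)o_i/\bar o_i$, and broadcasts the result.
   - On all other pulls, agents draw an arm from $x$ and ignore any feedback.
   - Let $\hat\ell_i$ be the sum of $(1-\text{reward})$ over explorations of $i$, divided by $o_i$. Set $y\leftarrow y+\eta\hat\ell$.
3. Play arbitrarily in any remaining rounds. Recommend an arm drawn from the average of the epochs' distributions $x$.

---

## 4 Regret Results

The two main theorems hold for arbitrary local sets and action rates.

**Theorem 1 (Regret Lower Bound for `FC-CMA2B`)** *Let $T\ge\max\{\omega,M\Gamma\}$. Every algorithm has simple regret at least $c\sqrt{\Gamma/T}$ on some instance, and $R_T^*\ge c\,\Theta\sqrt{\Gamma T}$.*

The proof, given in Appendix A.3, extracts a plan from the algorithm's behavior when all arms are identical.

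**Theorem 2 (Expected Regret for `PRICE-FTRL`)** *There is a universal constant $C_0$ such that, for $T\ge Z^{C_0}$ and on every instance, `PRICE-FTRL` has $R_T\le C\,\Theta\sqrt{\Gamma T}$ and simple regret at most $C\sqrt{\Gamma/T}$.*

Since $M\Gamma\le2Z$, taking $C_0\ge2$ gives the following.

**Corollary 1** *For $T\ge Z^{C_0}$, we have $R_T^*\asymp\Theta\sqrt{\Gamma T}$, and the minimax simple regret is $\asymp\sqrt{\Gamma/T}$.*

### 4.1 A Proof for Theorem 2

We use three lemmas. Lemma 2 is the main one and is proved in Section 4.2. The other two are proved in Appendix A.

**Lemma 1** *The function $F$ is concave, $F\le43$, and $F(x,0)\ge0$. When all masses and prices lie in $(0,6)$, the second derivative of $G$ in the direction $(z_i\phi_i,\lambda_j\phi_j)$ is at most $-\frac45\mathcal E(\phi)$. Every Stage 1 maximizer has $x_i>0$, $0<\lambda_j\le3$, and*
$$\sum_{i\in\mathcal K_j}g_i(\lambda_j)=1\quad\text{for every priced agent }j. \tag{5}$$

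**Lemma 2** *There is a universal $C_1$ such that, at every Stage 1 maximizer and for every nonempty $S\subseteq\mathcal K$,*
$$\min_{k\in S}\mathcal R_k\le C_1\,\beta(S)/z(S).$$

Let $\|\delta\|_*^2=\max\{(\sum_iz_i\delta_i\phi_i)^2:\mathcal E(\phi)\le1\}$. This is a positive semidefinite quadratic form with diagonal entries $z_i^2\mathcal R_i$.

**Lemma 3** *There is a universal $C_2$ with the following property. Let $(x,\lambda)$ be a maximizer at $y$. If $\|\delta\|_\infty\le Z^{-C_2}$ and $\delta_i'\ge-1/(2\sqrt K)$ for all $i$, then*
$$\Psi(y+\delta+\delta')-\Psi(y)+\langle x,\delta+\delta'\rangle\le C\|\delta\|_*^2+2\sqrt K\sum_ix_i^{3/2}\delta_i'^2 .$$

*Step I: the value of (4) is bounded.* For $a\in\mathbb Z$, let $S_a=\{k:2^a\le\mathcal R_k<2^{a+1}\}$. By Lemma 2 and Hall's condition, applied to each class separately, there are numbers $\alpha_j(k)\ge0$, supported on $\mathcal K_j$, with
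$$\sum_j\beta_j\alpha_j(k)=2^az_k/C_1\quad(k\in S_a),\qquad A_{ja}:=\sum_{k\in S_a}\alpha_j(k)\le1 .$$
Put $U_j=\sum_a2^{-a/2}A_{ja}$. Define an allocation by $w_j(k)=2^{-a/2}\alpha_j(k)/U_j$ for $k\in S_a$, with $w_j=0$ if $U_j=0$. Cauchy–Schwarz gives
$$(2^az_k/C_1)^2\le r_k\sum_j\beta_j\alpha_j(k)2^{a/2}U_j .$$
Hence $\sum_kz_k^2\mathcal R_k/r_k\le2C_1^2\sum_j\beta_jU_j^2$. Since $A_{ja}\le1$,
$$U_j^2\le2\sum_a2^{-a/2}A_{ja}\sum_{a'\ge a}2^{-a'/2}\le7\sum_a2^{-a}A_{ja}.$$
Moreover $\sum_j\beta_j\sum_a2^{-a}A_{ja}=2/C_1$, so the objective is at most $28C_1$. By (3), another allocation has all $r_i=1$. The average of the two is feasible for (4) and has value at most $56C_1$.

*Step II: one epoch.* Condition on the past, and let $\xi=\hat\ell-(\mathbf 1-\mu)$. Then $\mathbb E\xi=0$ and $\xi_i\ge-1$. The vector $\hat\ell$ is a sum of independent vectors, each with at most one nonzero coordinate. Therefore $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(1/o_i)$.

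Let $J=\{i:o_i=\bar o_i\}$. For $i\in J$ we have $o_i\ge\omega r_i/(2\Gamma)$, and so $|\xi_i|\le4\beta$. For $i\notin J$ we have $o_i=\omega\Theta x_i$. Set
$$\delta=\eta\xi\mathbf 1_J,\qquad \delta'=\eta\xi\mathbf 1_{J^c}+\eta\Delta .$$
For $C_0$ large enough, Lemma 3 applies and $\eta\le1/(4\sqrt K)$. The vectors $\eta\hat\ell$ and $\delta+\delta'$ differ by a multiple of $\mathbf 1$, which does not affect the left side of that lemma. By Step I and $K\le\Gamma\Theta$,
$$\mathbb E\|\delta\|_*^2\le\eta^2\sum_{i\in J}\frac{z_i^2\mathcal R_i}{o_i}\le\frac{C\eta^2\Gamma}{\omega},\qquad 2\sqrt K\sum_ix_i^{3/2}\mathbb E\delta_i'^2\le\frac{2\eta^2\Gamma}{\omega}+\frac\eta2\langle x,\Delta\rangle .$$

*Step III: summing over epochs.* Lemma 1 gives $\Psi(0)\le43$ and $\Psi(y)\ge-y_{i^*}$ for an optimal arm $i^*$. Telescoping over at most $T/\omega$ epochs yields
$$\frac\eta2\,\mathbb E\sum_{\text{epochs}}\langle x,\Delta\rangle\le43+\frac{C\eta^2\Gamma T}{\omega^2}\le C .$$
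Thus the expected sum is at most $C\sqrt{\Gamma T}/\omega$. Dividing by $\lfloor T/\omega\rfloor$ bounds the simple regret.

An epoch contains at most $2\omega\Theta$ pulls, and arm $i$ is explored $o_i\le\omega\Theta x_i$ times in expectation. So the epoch's expected regret is at most $3\omega\Theta\langle x,\Delta\rangle$. The remaining rounds cost at most $2\omega\Theta\le2\Theta\sqrt{\Gamma T}$. The bound on $R_T$ follows. ∎

### 4.2 A Proof for Lemma 2

We first show that an expensive agent is almost as useful as the ground.

**Lemma 4** *Assume (5). If $\phi\ge0$ and $\mathcal E(\phi)\le1$, then*
$$\sum_{i,j}c_{ij}\left(\phi_i-4/\sqrt{\lambda_j}\right)_+^2\le2 .$$

*Proof.* We claim that for every arm $i$ and every $0<a\le6$,
$$g_i(a)\le2\sum_jc_{ij}\left(1/a-1/\lambda_j\right)_+ . \tag{6}$$
Drop the index $i$ from the functions, and let $h(u)=u\rho(u)=u+\sum_{j\in\mathcal A_i}\beta_j(u-\lambda_j)_+$. Then $g=g^{(1)}+g^{(2)}$, where
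$$g^{(1)}(a)=\int_a^6Wh^{-2}\,du,\qquad g^{(2)}(a)=\frac12\int_a^6Vu^{-1/2}h^{-3/2}\,du .$$
We have $\int_a^6h^{-3/2}du\le2\sqrt{h(a)}\int_a^6h^{-2}du$. Indeed, $h$ is convex, so $du/dh$ is a mixture of indicators of intervals $[h(a),b]$. On each such interval the inequality reads $1-\sqrt{h(a)/b}\le1-h(a)/b$.

Since $Vu^{-1/2}$ is decreasing, $V\le W$, and $W$ is nondecreasing, it follows that $g^{(2)}(a)\le\sqrt{\rho(a)}\,g^{(1)}(a)$. Hence $g(a)\le2\rho(a)g^{(1)}(a)$.

Next, for almost every $u>a$,
$$\sum_{j\in\mathcal A_i:\,a<\lambda_j<u}\beta_j(\lambda_j-a)=h(a)-h(u)+h'(u)(u-a).$$
Integrating this against $Wh^{-2}$, and then integrating by parts, gives
$$\sum_{j\in\mathcal A_i}\beta_j(\lambda_j-a)_+\,g^{(1)}(\lambda_j)=h(a)g^{(1)}(a)-\int_a^6W\,d\!\left(\frac{u-a}{h}\right)\ge h(a)g^{(1)}(a)-z_i\frac{6-a}{h(6)} .$$
The last term subtracted equals $a\,c_{i0}(1/a-1/6)$. Dividing by $a$ and using $g^{(1)}\le g$ proves (6).

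Now let $\bar t$ be the largest value of $\phi$ on the arms. Each $g_i$ decreases continuously and strictly from $\infty$ to $0$ on $(0,6]$. So we may define $s(0)=0$, and $s(t)$ for $0<t\le\bar t$, by
$$\sum_{i:\phi_i\ge t}g_i(1/s(t))=\tfrac12 .$$
This is a nondecreasing, left-continuous step function. Let $b_j=\max\{t\in[0,\bar t]:s(t)\le1/\lambda_j\}$. In particular $b_0=0$.

By (5), the weights $g_i(\lambda_j)$ form a probability distribution on $\mathcal K_j$. At least half of its mass lies on arms with $\phi_i\le b_j$. The variance of $\phi_i$ under this distribution is therefore at least half the mean of $(\phi_i-b_j)_+^2$. It is also at most the mean of $(\phi_i-\phi_j)^2$. Multiplying by $\beta_j\lambda_j$, summing, and adding the ground terms, we get
$$\sum_{i,j}c_{ij}(\phi_i-b_j)_+^2\le2 . \tag{7}$$

It remains to bound $b_j$, for which we use Riesz's rising-sun argument. Fix $t^*\in(0,\bar t]$ and put $\kappa=2s(t^*)/t^*$. Call $t\in(0,t^*]$ a *record* if $\kappa t-s(t)\ge\kappa t'-s(t')$ for all $t'\in[0,t]$.

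The function $\kappa t-s(t)$ has slope $\kappa$ apart from downward jumps, and it goes from $0$ to $\kappa t^*/2$. Hence the records have measure at least $t^*/2$. At a record, $s(t)-1/\lambda_j\le\kappa(t-b_j)_+$ for all $j$, so (6) gives
$$\tfrac12\le2\kappa\sum_{i:\phi_i\ge t}\sum_jc_{ij}(t-b_j)_+ .$$
Integrating over the records and using (7) yields $t^*/4\le2\kappa$, that is, $t^{*2}\le16s(t^*)$. If $b_j>0$, taking $t^*=b_j$ shows that $b_j\le4/\sqrt{\lambda_j}$. The lemma now follows from (7). ∎

To prove Lemma 2, put $\Lambda=z(S)/(2\beta(S))$ and $S'=\{i\in S:z_i\ge\Lambda\}$. By (3), $z(S')\ge z(S)/2$. It is therefore enough to show
$$\sum_{k\in S'}z_k\mathcal R_k\le C\beta(S). \tag{8}$$

*Step I: lower bounds on conductances.* Let $m_i$ be the smallest power of two that is at least $2+2\sum_{j\in\mathcal A_i}\beta_jg_i(\lambda_j)$. By (3) and (5), $\sum_{i\in S}m_i\le8\beta(S)$.

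Suppose $\rho_i(u)\ge m_i$. Since $v\rho_i'(v)\le\sum_{j\in\mathcal A_i:\lambda_j<v}\beta_j$ and $W_i(v)/v$ is decreasing,
$$\frac{m_i}2\ge\sum_{j\in\mathcal A_i}\beta_jg_i(\lambda_j)\ge\int_0^u\frac{W_i(v)}v\,\frac{\rho_i'(v)}{\rho_i(v)^2}\,dv\ge\frac{W_i(u)}{2u}.$$
For $u\le z_i$ this gives $(z_i/u)^{4/5}\le\rho_i(u)$, and so $V_i(u)\ge z_i\rho_i(u)^{-1/4}$. Thus, whenever $\rho_i(u)\ge m_i$,
$$k_i(u)\ge\tfrac12z_i\rho_i(u)^{-2},\qquad\text{and}\qquad k_i(u)\ge\tfrac12z_i\rho_i(u)^{-7/4}\ \text{ if }u\le z_i. \tag{9}$$
We apply these bounds through the identity $c_{ij}=\int_0^6k_i\,d\pi_j$ for $j\in\mathcal A_i$.

For $i\in S'$, let $D_i=\max\{m_i,\rho_i(\Lambda)\}$. Call $i$ *active* at a power of two $\sigma$ if $m_i\le\sigma\le D_i/2$. In that case $\rho_i$ climbs from $\sigma$ to $2\sigma$ over an interval of levels below $\Lambda\le z_i$. For $j\in\mathcal A_i$, let $\sigma q_{ij}^\sigma$ be the increase of $\pi_j$ on this interval. Set $q_{ij}^\sigma=0$ in all other cases. For active $i$, the vector $(q^\sigma_{ij})_j$ is a probability distribution. By (9),
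$$q_{ij}^\sigma\le\beta_j/\sigma,\qquad c_{ij}\ge\tfrac18z_i\sum_\sigma\sigma^{-3/4}q_{ij}^\sigma . \tag{10}$$

We also have
$$\sum_{j:\lambda_j\ge\Lambda/2}c_{ij}\ge\frac{z_i}{32D_i}. \tag{11}$$
To see this, note that the constant $1$ and the agents priced below $\Lambda/2$ together contribute at most $2\rho_i(\Lambda)\le2D_i$ to $\rho_i$ at any level. If the other agents contribute less than $2D_i$ at level $6$, then $c_{i0}\ge z_i/(4D_i)$. Otherwise, integrate the first bound in (9) over the levels where their contribution lies in $[D_i,2D_i]$.

*Step II: reduction to a simpler network.* Define
$$\mathcal Q(\psi)=\sum_{i\in S'}z_i\Big[\frac{\psi_i^2}{D_i}+\sum_\sigma\sigma^{-3/4}\sum_jq_{ij}^\sigma(\psi_i-\psi_j)^2\Big],\qquad \mathcal R_k'=\max\{\psi_k^2:\mathcal Q(\psi)\le1\}.$$
Suppose $\mathcal E(\phi)\le1$, and let $\psi=(|\phi|-\sqrt{32/\Lambda})_+$. Lemma 4, applied to $|\phi|$, and (11) bound the first part of $\mathcal Q(\psi)$ by $64$. Inequality (10) bounds the second part by $8$. Hence $\mathcal R_k\le64/\Lambda+144\mathcal R_k'$. Since $z(S)/\Lambda=2\beta(S)$, it suffices to prove (8) for $\mathcal R'$.

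An arm that is never active has $z_k\mathcal R_k'\le D_k\le2m_k$, so these arms contribute at most $16\beta(S)$. Delete their terms from $\mathcal Q$, which can only increase the other resistances. Also delete all nodes that no longer occur.

Now $\mathcal Q$ is positive definite, and each arm is active exactly for $m_i\le\sigma\le\sigma_i$, where $\sigma_i>D_i/4$. For a positive semidefinite form $A$, let $\operatorname{tr}A$ be its trace relative to $\mathcal Q$. Let $N_A(t)$ count its eigenvalues above $t$, again relative to $\mathcal Q$. Our task is to bound
$$\operatorname{tr}X=\sum_kz_k\mathcal R_k',\qquad\text{where }X(\psi)=\sum_iz_i\psi_i^2 .$$

*Step III: the top scales.* Write $q_{ij}=q_{ij}^{\sigma_i}$, and define
$$\bar\psi_i=\sum_jq_{ij}\psi_j,\qquad Y(\psi)=\sum_iz_i\bar\psi_i^2,\qquad \kappa_j=\sum_i\frac{z_iq_{ij}}{\sigma_i}.$$
From $\psi_j^2\le2\psi_i^2+2(\psi_i-\psi_j)^2$ we obtain $\sum_j\kappa_j\psi_j^2\le8\mathcal Q(\psi)$. By Cauchy–Schwarz and $q_{ij}\le\beta_j/\sigma_i$,
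$$\operatorname{tr}Y\le8\sum_{j:\kappa_j>0}\sum_i\frac{z_iq_{ij}^2}{\kappa_j}\le8\beta(S). \tag{12}$$
Each agent is charged only once here, even if its arms have many different top scales.

*Step IV: the lower scales.* Fix a power of two $\sigma\ge1$. Consider functions on the arms active at $\sigma$, with the inner product weighted by $z$. Let $e_j$ be the mean of $\psi_i$ under the weights $z_iq_{ij}^\sigma$, omitting agents for which these weights vanish. Define $(P\psi)_i=\sum_jq_{ij}^\sigma e_j$. The operator $P$ is positive semidefinite, and its ordinary trace is
$$\sum_j\frac{\sum_iz_i(q_{ij}^\sigma)^2}{\sum_iz_iq_{ij}^\sigma}\le\frac{\beta(S)}\sigma .$$
Furthermore,
$$\langle\psi,(I-P)\psi\rangle=\sum_{i,j}z_iq_{ij}^\sigma(\psi_i-e_j)^2\le\sigma^{3/4}\mathcal Q(\psi).$$

We now impose three groups of linear constraints on $\psi$.

- Set $\psi_i=0$ whenever $m_i>\sigma$.
- Make $\psi$ orthogonal to the eigenvectors of $P$ with eigenvalue above $1/2$. There are at most $2\beta(S)/\sigma$ of them. The active arms then contribute at most $2\sigma^{3/4}\mathcal Q$ to $X$.
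- Use $N_Y(\sigma^{3/4})$ constraints to ensure $Y\le\sigma^{3/4}\mathcal Q$. Since $\psi_i^2\le2\bar\psi_i^2+2\sum_jq_{ij}(\psi_i-\psi_j)^2$, the arms with $\sigma_i<\sigma$ then contribute at most $4\sigma^{3/4}\mathcal Q$.

By the min–max principle,
$$N_X(6\sigma^{3/4})\le\#\{i:m_i>\sigma\}+2\beta(S)/\sigma+N_Y(\sigma^{3/4}).$$
Summing over powers of two and using (12), we obtain
$$\operatorname{tr}X=\int_0^\infty N_X(t)\,dt\le6|S|+6\sum_\sigma\sigma^{3/4}N_X(6\sigma^{3/4})\le C\Big(\sum_{i\in S}m_i+\beta(S)+\operatorname{tr}Y\Big)\le C\beta(S).$$
This proves (8), and with it Lemma 2. ∎

## 5 Example Systems

Throughout this section, $N=\Theta T$ and $T\ge Z^{C_0}$, so $R_T^*\asymp\sqrt{N\Theta\Gamma}$.

**Disjoint local sets.** Suppose the nonempty local sets are disjoint, and number their agents so that $\theta_1\le\theta_2\le\cdots$. Then
$$\Gamma\asymp\max_j\frac{K_j+\log j}{\theta_j}.$$
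For the upper bound, take $p_j$ uniform on $\mathcal K_j$ and $p_0(i)=1/(2j^2K_j)$ for $i\in\mathcal K_j$. For the lower bound, (2) gives $\Gamma\ge K_j/\theta_j$. In addition, some arm of the $j$ slowest agents has $p_0(i)\le1/j$, and its speed never exceeds $\theta_j$.

**Regular systems.** Call a system *regular* if, for each size $s$, the rate $\sum_{j\in\mathcal A_i:K_j=s}\theta_j$ does not depend on $i$. Then
$$\Gamma\asymp\sum_{0\le n\le\log_2K}\frac1{\bar v(n)},\qquad \bar v(n)=\frac1K\sum_j\theta_j\min\{K_j,2^n\}. \tag{13}$$
Taking $p_0$ uniform and each $p_j$ uniform on $\mathcal K_j$ gives $v_i=\bar v$, and hence the upper bound. Conversely, in any plan at least $K/2$ arms have $p_0(i)\le2/K$. Their average speed in phase $n$ is at most $2\bar v(n)$, so Jensen's inequality gives the lower bound.

If all local sets have size $s$, then (13) yields
$$R_T^*\asymp\sqrt{KN\left(1+\frac{\log K}s\right)} .$$
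So constrained feedback costs only a constant factor exactly when $s=\Omega(\log K)$.

**A binary hierarchy.** Place the $K=2^d\ge4$ arms at the leaves of a complete binary tree. Each node is a unit-rate agent whose local arms are the leaves below it. This system is regular, with $\Theta=2K-1$ and $n+1\le\bar v(n)\le n+2$ for $n\le d$. Therefore
$$R_T^*\asymp\sqrt{KN\log\log K}.$$
For comparison, take $K$ unit-rate agents whose sets are the cyclic intervals of length $d+1$. They have the same rates $\Theta_i$, and the same $\Theta$ and $H$ up to a factor of two. Yet their regret is $\asymp\sqrt{KN}$. These single-scale parameters therefore do not capture the order of the minimax regret.

## 6 Conclusion and Future Directions

The halving time determines the minimax regret and the minimax simple regret of every `FC-CMA2B` system up to universal constants.

The result has three limitations. First, the horizon must exceed a polynomial in $KM\omega$, which we have not optimized. Second, the algorithm needs to know the local sets and rates. Third, the guarantee is worst-case and does not settle the optimal gap-dependent regret. A natural next question is which guarantees can hold simultaneously as a function of the identity of the optimal arm, in the spirit of [12]. Communication delays and costs also remain to be treated.

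## A Supplementary Proofs and Analysis

### A.1 A Proof for Lemma 1

*Curvature.* Treat the upper limit of integration in $\Phi_i$ as a variable $\lambda_0$. Then $\Phi_i$ is homogeneous of degree one in $(z_i,\lambda,\lambda_0)$. It is twice continuously differentiable when $0<z_i,\lambda_j<\lambda_0$, with
$$\partial_{\lambda_j}\Phi_i=\beta_jg_i(\lambda_j)\quad(j\in\mathcal A_i),\qquad \lambda_0\,\partial_{\lambda_0}\Phi_i=\frac{W_i(\lambda_0)}{\rho_i(\lambda_0)}+\frac{V_i(\lambda_0)}{\sqrt{\rho_i(\lambda_0)}} .$$
Raising a price lowers $\rho_i$. Also $z_i\partial_{z_i}W_i\ge\frac45W_i$ and $z_i\partial_{z_i}V_i\ge\frac45V_i$. Hence all mixed second derivatives of $\Phi_i$ are nonnegative, and $z_i\lambda_j\partial_{z_i}\partial_{\lambda_j}\Phi_i\ge\frac45c_{ij}$, including for $j=0$.

For any function $f(t)$ homogeneous of degree one, Euler's identity gives
$$-\sum_{a,b}f_{ab}\,t_at_b\,\phi_a\phi_b=\sum_{a<b}f_{ab}\,t_at_b\,(\phi_a-\phi_b)^2 .$$
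Taking $\phi_0=0$ proves the curvature bound. Concavity extends to boundary prices by dominated convergence.

*Maximizers.* The infinite slope of $\sqrt{x_i}$ at zero forces $x_i>0$. We have $\partial_{\lambda_j}G=\beta_j(\sum_{i\in\mathcal K_j}g_i(\lambda_j)-1)$, and
$$g_i(a)\le\frac{3z_i}{2a}\quad(a\le6),\qquad g_i(a)\ge\frac{W_i(a)}{2a(1+\beta)^2}\quad(a\le3). \tag{14}$$
So this derivative is positive near $0$ and negative above $3$. This gives $0<\lambda_j\le3$ and (5).

*Range.* Clearly $F(x,0)\ge0$. Integrating the power functions gives
$$\Phi_i\le15z_i+z_i\int_{z_i}^6\frac{du}{u\rho_i(u)} .$$
Choose a plan with all $\tau_i\le2\Gamma$, and put $B_i=z_i+p_0(i)+\sum_j\beta_jp_j(i)\lambda_j$. For $u\ge2^nB_i$,
$$\rho_i(u)\ge1+\sum_j\beta_j\min\{1,2^np_j(i)\}\Big(1-\frac{\lambda_j}u\Big)\ge1+\Gamma v_i(n)-\frac{2^nB_i}u\ge\Gamma v_i(n).$$
We split the last integral into three ranges of levels.

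- Levels in $[z_i,B_i]$ contribute at most $\ln(B_i/z_i)\le B_i/z_i$.
- Levels in $[B_i,1]$ contribute at most $\tau_i/\Gamma\le2$, because $B_i\ge p_0(i)$.
- Levels in $[1,6]$ contribute less than $2$.

Thus $\Phi_i\le19z_i+B_i$. Summing over $i$ gives $G\le41$, and so $F\le43$. ∎

### A.2 A Proof for Lemma 3

Let $D_G$ and $D_{\rm Ts}$ be the Bregman divergences, based at the maximizer, of $-G$ and $-\frac2{\sqrt K}\sum_i\sqrt{x_i}$. By first-order optimality, the left side of the lemma is at most
$$\sup_{z',\lambda'}\big[\langle z-z',\delta\rangle-D_G\big]+\sup_{x'}\big[\langle x-x',\delta'\rangle-D_{\rm Ts}\big].$$
In the second supremum, put $d_i=\sqrt{x_i'}-\sqrt{x_i}$. Coordinate $i$ contributes
$$-2\sqrt{x_i}\,d_i\delta_i'-d_i^2\big(\delta_i'+1/\sqrt{Kx_i}\big)\le2\sqrt Kx_i^{3/2}\delta_i'^2 .$$

In the first supremum, write $z_i'=z_i(1+\phi_i)$ and $\lambda_j'=\lambda_j(1+\phi_j)$. Consider the box $\|\phi\|_\infty\le\zeta:=1/(4\beta)$. Within it, each $\rho_i(u)$ changes by at most $2\zeta\beta=1/2$, so each $k_i(u)$ changes by a bounded factor. Since $u\rho_i'(u)\le\beta$, the function $k_i$ also varies by a bounded factor on $[\lambda_j,(1+2\zeta)\lambda_j]\subset(0,6)$. This gives $g_i((1+\zeta)\lambda_j)\ge c\,g_i(\lambda_j)$.

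Consequently, every conductance stays above a constant times its original value throughout the box. Taylor's theorem and Lemma 1 give $D_G\ge c\,\mathcal E(\phi)$ there. So on the box, the objective is at most
$$\|\delta\|_*\sqrt{\mathcal E(\phi)}-c\,\mathcal E(\phi)\le C\|\delta\|_*^2 .$$

It remains to exclude points outside the box. By (5), (14) and $z_i\ge1/K$, every price satisfies $\lambda_j\ge Z^{-C}$. Each arm has $c_{i0}\ge1/(K(1+\beta))$, and each priced agent has $\sum_ic_{ij}=\beta_j\lambda_j$. With (3), these bounds give $\mathcal E(\phi)\ge Z^{-C}\|\phi\|_\infty^2$.

On the boundary of the box, the objective is therefore at most $2\zeta\|\delta\|_\infty-cZ^{-C}\zeta^2$. This is negative for large $C_2$. The objective is concave and vanishes at $\phi=0$, so it is negative outside the box as well. ∎

### A.3 A Proof for Theorem 1

We use the classical instances of [4], in which a single arm is perturbed. Let $m=\lfloor400T/\Gamma\rfloor+1$, so that $m\ge10M$, and let $\varepsilon=(500m)^{-1/2}$. Under $\mathbb P_0$, all means equal $1/2$. Under $\mathbb P_i^\pm$, arm $i$ instead has mean $1/2\pm\varepsilon$.

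Suppose an algorithm has simple regret at most $\varepsilon/25$ on all these instances. Then $\mathbb P_i^+(I=i)\ge0.96$ and $\mathbb P_i^-(I\ne i)\ge0.96$ for every $i$. Define a plan by
$$p_0(i)=\mathbb P_0(I=i),\qquad p_j(i)=\frac{\mathbb E_0[\text{number of observations of }i\text{ by }j]}{\theta_jT}.$$
By absolute continuity, $p_0(i)>0$.

**(1) A uniform likelihood bound.** Fix $i$ and a sign. Draw the successive observations of arm $i$ in advance, and hand them out in order of round and then of agent. Let $L_k$ be the likelihood ratio of the first $k$ of them under $\mathbb P_i^\pm$ relative to $\mathbb P_0$. Under $\mathbb P_i^\pm$, the process $L_k^{12}$ is a submartingale, and
$$\mathbb E_i^\pm L_m^{12}\le\cosh(26\varepsilon)^m\le e^{338/500}<2 .$$
Let $\mathcal G$ be the event that $L_k\le2^{(n+1)/2}$ for all $n\ge0$ and all $k\le(n+1)m$. Doob's inequality gives $\mathbb P_i^\pm(\mathcal G^c)\le\sum_{n\ge0}32^{-(n+1)}=1/31$. If an event $A$ depends on arm $i$'s rewards only through the first $(n+1)m$ of them, then
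$$\mathbb P_i^\pm(A\cap\mathcal G)\le2^{(n+1)/2}\,\mathbb P_0(A). \tag{15}$$

**(2) Arms with $p_0(i)\le1/2$.** Put $d=\lfloor\log_2(1/p_0(i))\rfloor\ge1$. Apply (15) to the event that $I=i$ and arm $i$ is observed fewer than $dm$ times. The resulting bound is $2^{d/2}p_0(i)\le2^{-1/2}$. So, with $\mathbb P_i^+$-probability at least $0.96-1/31-2^{-1/2}>1/5$, the event $\mathcal G$ holds and arm $i$ is observed at least $dm$ times.

Let block $n$ consist of observations $nm+1,\dots,(n+1)m$. Let $T_n$ be the round of observation $nm$, with $T_0=0$ and $T_n=T$ if that observation is never made. Put $t_n=\mathbb E_i^+(T_{n+1}-T_n)$, so that $\sum_nt_n\le T$.

Consider the expected number of observations that agent $j$ contributes to block $n$ on the event $\mathcal G$. The agent's schedule bounds this by $\theta_jt_n+1$. Applying (15) to each observation bounds it by $2^{(n+1)/2}\theta_jTp_j(i)$. Since $m\ge10M$, for every $n<d$ we obtain
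$$\frac m{10}\le\sum_j\theta_j\min\{t_n,\,2^{(n+1)/2}Tp_j(i)\}\le(t_n+2^{1-n}T)\,v_i(2n).$$
Because $v_i$ is nondecreasing,
$$\tau_i(p)\le2\sum_{n<d}\frac1{v_i(2n)}\le\frac{100T}m .$$

**(3) The exceptional arm.** At most one arm $i$ has $p_0(i)>1/2$. If there is one, apply (15) under $\mathbb P_i^-$ to the event that $I\ne i$ and arm $i$ is observed fewer than $m$ times. As above, arm $i$ is observed at least $m$ times with probability at least $1/5$. Hence $\Theta_iT\ge m/5$.

Replace $p_0$, and each $p_j$ with $j\in\mathcal A_i$, by its average with the point mass at $i$. The new plan has $\tau_i\le4/\Theta_i\le20T/m$. For every other arm, the speeds at most halve and the sum gains at most one term. Its value therefore grows by a factor of at most four.

In all cases $\Gamma\le400T/m$, which contradicts the choice of $m$. So the simple regret exceeds $\varepsilon/25\ge c\sqrt{\Gamma/T}$ on some instance.

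Finally, given any algorithm, recommend the arm of a uniformly random pull. There are at least $\Theta T/2$ pulls, so $R_T^*\ge c\,\Theta\sqrt{\Gamma T}$. ∎

## B Extension to Adversarial Rewards

For adversarial rewards we use random activations, as in [5]. Let the rates $\theta_j>0$ sum to one, and put $\omega=\max_j1/\theta_j$. In each round, one agent is drawn independently according to these rates. It pulls an arm and observes the reward only if that arm is local. An oblivious adversary fixes reward vectors in $[0,1]^K$, and expected regret is measured against the best fixed arm.

**Theorem 3 (Minimax Regret with Adversarial Rewards)** *For every system and every $T\ge Z^{C_0}$, the minimax regret in this model is $\asymp\sqrt{\Gamma T}$.*

### B.1 A Proof for Theorem 3

For the lower bound, Appendix A.3 uses the schedule only to bound expected numbers of activations between stopping times. Here those bounds follow from Wald's identity. Averaging over Bernoulli reward tables then gives a fixed table with the required regret.

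For the upper bound, run Algorithm 1 with epochs of one round and with
$$\eta=(\Gamma T)^{-1/2},\qquad \bar o_i=r_i/\Gamma,\qquad o_i=\min\{\bar o_i,x_i\}.$$
The active agent $j$ explores arm $i$ with probability $w_j(i)o_i/\bar o_i$. Otherwise it draws an arm with probabilities proportional to $x_i-o_i$. Averaged over the activation, the pulled arm has distribution exactly $x$.

Let $\ell$ be the current loss vector. Repeat Step II of Section 4.1 with $\xi=\hat\ell-\ell$ and with $\ell$ in place of $\Delta$. The term due to $\ell$ is at most $2\eta^2\sqrt K\le2\eta^2\Gamma$. The expected right side of Lemma 3 is therefore at most $C\eta^2\Gamma$. Telescoping against any fixed arm bounds the regret by $43/\eta+C\eta\Gamma T\le C\sqrt{\Gamma T}$. ∎
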